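# On the trade-off between the number of inertial steps and the complexity of deterministic forward–backward algorithms for convex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many inertial steps a forward–backward algorithm needs in order to be accelerated. The objective is a sum $f+g$ of convex functions on an infinite-dimensional Hilbert space, $\nabla f$ is $L$-Lipschitz, and a solution lies within distance $R$ of the starting point. We consider deterministic methods that take $N$ forward–backward steps in $K$ runs and may move to an arbitrary point after each run. The nonnegative step sizes may have any magnitude, but they must be fixed at the start of each run or be given by bounded continuous rules. With $p=\log_2(1+\sqrt2)$, we prove that the optimal worst-case error is $LR^2/(N^pK^{2-p})$, up to a constant and an arbitrarily small power of $N/K$. This joins the silver rate ($K=1$) to Nesterov's rate ($K=N$), and shows that such methods reach the latter only if a positive fraction of their steps are extrapolations. For linesearch methods whose step sizes are at most a constant multiple of $1/L$, the optimal error is of order $LR^2/(NK)$, where $K$ bounds the total inertia. In particular, summable inertia does not improve their worst-case order.

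**Keywords:** Convex minimization problems; Forward–backward algorithm; Inertial technique; Linesearch; Silver step sizes; Lower complexity bounds

## 1 Introduction

This paper is concerned with the *convex minimization problem*

$$\min_{x\in H}\{F(x):=f(x)+g(x)\},\tag{1}$$

where $H$ is a real Hilbert space, $f:H\to\mathbb R$ is convex and differentiable, and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Regularized regression and classification models have this form. The *forward–backward algorithm* [2] for (1) repeats the step

$$J_\gamma(x):=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)).$$

If $\nabla f$ is $L$-Lipschitz and $\gamma=1/L$, its error after $N$ steps is $O(1/N)$. Adding an inertial term to every step gives $O(1/N^2)$ [4, 5], which is optimal [6].

In 2016, Bello Cruz and Nghia [3] used the following rule, which does not require $L$.

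**Linesearch 1** Given $x$, $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12)$, return the largest $\gamma\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ such that $\gamma\|\nabla f(J_\gamma(x))-\nabla f(x)\|\le\delta\|J_\gamma(x)-x\|$.

In 2021, Sarnmeta et al. [1] proposed a method with one inertial step for every two forward–backward steps.

**Algorithm 1** ([1, Algorithm 3]) Given $x_0,x_1\in\operatorname{dom}g$, $\alpha_n\in[0,1]$ and $\beta_n\ge0$, set

$$\begin{cases}y_n=P_{\operatorname{dom}g}\big(x_n+\beta_n(x_n-x_{n-1})\big),\\ z_n=J_{\gamma_n}(y_n),\\ x_{n+1}=(1-\alpha_n)z_n+\alpha_nJ_{\gamma_n'}(z_n),\end{cases}$$

where $\gamma_n'\le\gamma_n\le\sigma$ are found by Linesearch 1.

They proved weak convergence when $\sum\beta_n<+\infty$. Under further conditions they obtained the error bound $O(1/t_{n+1}^2)$, where $t_n=1+\sum_{k\ge n}\prod_{i=n}^k\beta_i$. However, summability forces $t_n\to1$, so this bound does not tend to zero. Algorithm 1 limits both the frequency and the total amount of inertia, and it leads to the following question.

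*How fast can a forward–backward algorithm be when its inertia is limited?*

Step sizes matter for this question. Altschuler and Parrilo [7] showed that their silver step sizes give the rate $N^{-p}$ without inertia, where

$$\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.2716.$$

Composition rules for such schedules appear in [8, 9], and the case $g\ne0$ is treated in [10]. Following [11, 12], Ye and Liu [13] proved that the exponent $p$ is optimal for predetermined nonnegative schedules. Jeong and Hong [14] allowed step sizes of either sign and treated the best iterate. The exponent can be improved by adaptive or random step sizes [15, 16].

These lower bounds concern the iterates of plain gradient descent. They do not exclude that the gradients at poor iterates can be combined into a good point, which is the purpose of Anderson extrapolation and regularized nonlinear acceleration [17, 18]. On quadratics, a single such combination already gives the rate $N^{-2}$. Beyond quadratics, Luner and Grimmer [19] studied a simple final extrapolation, and Khaled et al. [20] studied momentum applied between runs of gradient steps.

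We answer the question for Lipschitz gradients and two classes of deterministic methods. The lower bounds are stated in infinite dimension.

First, consider $N$ steps divided into $K$ runs, with an arbitrary extrapolation after each run. Let the nonnegative step sizes of a run be fixed at its start, or be given by bounded continuous rules. For every $q>p$, the optimal worst-case error $\mathcal E(N,K)$ satisfies

$$\frac{c_qLR^2}{N^qK^{2-q}}\le\mathcal E(N,K)\le\frac{12LR^2}{N^pK^{2-p}}\qquad(1\le K\le N).\tag{2}$$

Second, allow any linesearch with step sizes at most $\sigma$, and let $K$ bound the total inertia. For fixed $\sigma L\ge1$, the optimal error is then of order $LR^2/(NK)$.

The main contribution is the lower bound in (2). To our knowledge it is new even for $K=1$, because the output is unrestricted. Its proof shows that overly long steps cause growing overshoots, which keep a run from gathering useful information. A fixed point argument then links these obstructions across runs.

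Several ingredients come from earlier work. Chains of local functions that pass an overshoot from one long step to the next were developed in [11–13], and Lemmas 7 and 8 are variants of the tools used there. The smoothed maximum with a resisting oracle is classical [6, 21]. The upper bound combines silver composition [7–10] with the observation, used in [1, inequality (26)], that consecutive forward–backward steps act like one longer step.

Sect. 2 contains definitions and auxiliary lemmas. In Sect. 3 we prove the upper and lower bounds. In Sect. 4 we apply them to existing algorithms, and Sect. 5 concludes.

## 2 Preliminaries

Throughout, $\nabla f$ is $L$-Lipschitz on $H$, the solution set $S_*$ of (1) is nonempty, and $F_*=\min F$. We write $a_+=\max\{a,0\}$, and $\operatorname{prox}_{0}$ is the identity.

**Definition** An *$(N,K)$-method* is a deterministic procedure that evaluates $(f,\nabla f)$ at no more than $N$ points, grouped into at most $K$ consecutive *runs*.

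- At the start of a run it chooses, in any way from the information collected so far, a point $z_1\in H$ and rules for the step sizes $\gamma_1,\gamma_2,\ldots$
- Each $\gamma_i$ is a nonnegative, bounded, continuous function of the values and gradients at $z_1,\dots,z_i$. Arbitrary nonnegative constants are the basic example, and no common bound is imposed.
- The run visits $z_{i+1}=J_{\gamma_i}(z_i)$ and may be stopped at any time.

The output is an arbitrary function of all the information collected. The method may know $N,K,L,R,x_0$ and $g$.

We denote by $\mathcal E(N,K)$ the infimum, over these methods, of the worst error $F(\text{output})-F_*$ among problems with $x_0\in\operatorname{dom}g$ and $d(x_0,S_*)\le R$. For $K=N$ the class contains every deterministic first-order method.

**Lemma 1** ([24, Theorem 18.15]) *If $L=1$, then for all $x,y\in H$,*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.$$

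We call $\Phi=\max_{i\le n}(c_i+\langle a_i,\cdot\rangle)$ *polyhedral*, and write $\widetilde\Phi(z)=\min_x\{\Phi(x)+\frac12\|x-z\|^2\}$ for its Moreau envelope.

**Lemma 2** *Let $\Phi$ be polyhedral and $\hat z=\operatorname{prox}_\Phi z$.*

(i) *$\widetilde\Phi$ is convex, its gradient $\nabla\widetilde\Phi(z)=z-\hat z$ is $1$-Lipschitz, and it has the same infimum and minimizers as $\Phi$.*

(ii) *$\hat z$ is the unique point for which $z-\hat z$ is a convex combination of the slopes $a_i$ active at $\hat z$. Both $\hat z$ and $\widetilde\Phi(z)$ are continuous in $z$ and the coefficients $a_i,c_i$.*

(iii) *If $\Psi\ge\Phi$ is polyhedral and $\Psi(\hat z)=\Phi(\hat z)$, then $\widetilde\Psi$ and $\widetilde\Phi$ have the same value and gradient at $z$.*

*Proof* Part (i) and the characterization in (ii) are standard [24]. Continuity follows by passing to convergent subsequences of the convex weights and using uniqueness. In (iii), $\hat z$ also minimizes $\Psi+\frac12\|\cdot-z\|^2$. □

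**Lemma 3** ([25], Kakutani) *A set-valued map from a nonempty compact convex subset of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point.*

The next scalar inequality is the source of the silver exponent; compare [8, 9].

**Lemma 4** *If $x,y\ge0$ and $(1+x)(1+y)\ge2$, then $x^{1/p}+y^{1/p}\ge1$.*

*Proof* By monotonicity and symmetry, it suffices to show that $G(s)=\log(1+s^p)+\log(1+(1-s)^p)$ is at most $\log2$ on $[0,\frac12]$. Equality holds at both endpoints. The sign of $G'(s)$ is that of $k(1-s)-k(s)$, where $k(s)=s^{1-p}+s$. Since $k''$ decreases, this difference is concave on $(0,\frac12]$. It tends to $-\infty$ at $0$ and vanishes at $\frac12$. Thus $G'$ can change sign only from negative to positive, and $G$ is largest at an endpoint. □

## 3 Main results

### 3.1 An algorithm with few inertial steps

Define lists $\pi_0=(1)$ and $\pi_{l+1}=(\pi_l,\rho^{l-1},\pi_l)$. Since $\rho^2=2\rho+1$, the list $\pi_l$ has $2^{l+1}-1$ entries with sum $\rho^l$.

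**Algorithm 2** Given $x_{-1}=x_0\in\operatorname{dom}g$ and step sizes $(\gamma_1,\dots,\gamma_m)$, set for $k\ge1$

$$\begin{cases}y_k=x_{k-1}+\frac{k-2}{k+1}(x_{k-1}-x_{k-2}),\\ x_k=J_{\gamma_m}\circ\cdots\circ J_{\gamma_1}(y_k).\end{cases}$$

**Theorem 5** *Let $\nabla f$ be $L$-Lipschitz and $S_*\neq\emptyset$. Let $(\gamma_1,\dots,\gamma_m)$ be either $\pi_l/L$ or $(1/L,\dots,1/L)$, and put $t=\sum\gamma_i$. Then the sequence $\{x_k\}$ of Algorithm 2 converges weakly to a point of $S_*$, and*

$$F(x_k)-F_*\le\frac{2\,d(x_0,S_*)^2}{t(k+1)^2}\qquad(k\geq1).\tag{3}$$

*In particular, the upper bound in (2) holds.*

*Proof* After dividing $F$ by $L$, we may take $L=1$. Let $x$ be obtained from $y\in H$ by the steps $\pi_l$, and let $t=\rho^l$. We claim that some $v\in\nabla f(x)+\partial g(x)$ satisfies

$$\|x-u\|^2+2t(F(x)-F(u))+t^2\|v\|^2\le\|y-u\|^2\quad\text{for all }u\in\operatorname{dom}g.\tag{4}$$

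For $l=0$, put $G=y-x$, $e=\nabla f(x)-\nabla f(y)$ and $v=G+e$. Convexity of $f$ at $y$, Lemma 1 and the inclusion $G-\nabla f(y)\in\partial g(x)$ give
$$F(u)\ge F(x)+\langle G,u-x\rangle+\langle e,G\rangle+\tfrac12\|e\|^2,$$
which is (4).

Suppose (4) holds for $l$. Put $\gamma=t/\rho$ and $y'=J_\gamma(x)$. The point $y'$ minimizes
$$Q(u)=2\gamma\big[f(x)+\langle\nabla f(x),u-x\rangle+g(u)\big]+\|u-x\|^2.$$
Hence $Q(y')+\|y'-u\|^2\le2\gamma F(u)+\|u-x\|^2$. The subgradient inequality for $g$ at $x$ gives $Q(y')\ge2\gamma F(x)-\gamma^2\|v\|^2$. Therefore

$$\|y'-u\|^2+2\gamma(F(x)-F(u))\le\|x-u\|^2+\gamma^2\|v\|^2.\tag{5}$$

Let $(x',v')$ be obtained from $y'$ by $\pi_l$, let (4′) be the corresponding instance of (4), and put $d=F(x)-F(x')$. Adding (4′) and (5) at both $u=x$ and $u=x'$ yields
$$(t-\gamma)d\ge t^2\|v'\|^2-\gamma^2\|v\|^2.$$
Adding (4), (5) and (4′) at a general $u$ yields
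$$\|x'-u\|^2+2\rho t(F(x')-F(u))+\big[2(t+\gamma)d+(t^2-\gamma^2)\|v\|^2+t^2\|v'\|^2\big]\le\|y-u\|^2.$$
Since $t+\gamma=\rho(t-\gamma)$ and $t^2=(1+2\rho)\gamma^2$, the bracket is at least $(\rho t)^2\|v'\|^2$. This proves the claim.

Consequently,

$$\|x_k-u\|^2+2t(F(x_k)-F(u))\le\|y_k-u\|^2.\tag{6}$$

For the constant list, (6) follows by summing the case $l=0$ of (4), which also shows that $F$ does not increase within a run.

Put $\tau_k=(k+1)/2$ and $z_k=\tau_kx_k-(\tau_k-1)x_{k-1}$, so that $\tau_ky_k-(\tau_k-1)x_{k-1}=z_{k-1}$. For $x^*\in S_*$, use (6) with $u=(1-1/\tau_k)x_{k-1}+x^*/\tau_k$ and multiply by $\tau_k^2$. As $\tau_k(\tau_k-1)\le\tau_{k-1}^2$ and $\tau_1=1$, the quantity
$$E_k(x^*)=\|z_k-x^*\|^2+2t\tau_k^2(F(x_k)-F_*)$$
is nonincreasing, with $E_1(x^*)\le\|x_0-x^*\|^2$. This gives (3).

For weak convergence we use the argument of [22, 23]. Since $x_k=(1-1/\tau_k)x_{k-1}+z_k/\tau_k$, the sequence $\{x_k\}$ is bounded, and by (3) its weak cluster points lie in $S_*$. For two such points $x^*$ and $x^{**}$, convergence of $E_k(x^*)-E_k(x^{**})$ implies that of $\langle z_k,x^*-x^{**}\rangle$. As $\sum1/\tau_k=\infty$, the sequence $\langle x_k,x^*-x^{**}\rangle$ converges too. Hence $x^*=x^{**}$.

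Finally, take the largest $l$ with $2^{l+1}-1\le N/K$. Then $\rho^l\ge(N/(4K))^p\ge(N/K)^p/6$, and (3) at $k=K$ gives the upper bound in (2). □

### 3.2 The lower bound for step sizes of any magnitude

**Theorem 6** *Let $H$ be infinite-dimensional and $q>p$. There is $c_q>0$ with the following property. For all $1\le K\le N$, $L,R>0$, $x_0\in H$ and every $(N,K)$-method, there is a convex $f$ with $L$-Lipschitz gradient and $d(x_0,S_*)\le R$ for which, with $g=0$,*
$$f(\mathrm{output})-\min f\ge\frac{c_qLR^2}{N^qK^{2-q}}.$$

The proof needs four lemmas. Fix $r$ with $p<r<\min\{q,2\}$. Then fix $\varepsilon\in(0,\frac1{10}]$ so small that $\lambda=1-2\varepsilon$ satisfies

$$\lambda^{-1/p}2^{1/r-1/p}+(\varepsilon/\lambda)^{1/r}\le1.\tag{7}$$

Put $\bar Y=(2/\varepsilon)\exp(4/\varepsilon^3)$ and $B=4\bar Y/\varepsilon$.

Let $h_1,\dots,h_m\ge0$ and $w_1,\dots,w_m\in[0,1]$ be given, and write
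$$T_i=1+\sum_{j<i}h_j,\qquad b_i=(h_i-B)_+.$$
A *path* of a convex function $\psi:\mathbb R^d\to\mathbb R$ consists of vectors satisfying
$$u_1=0,\qquad\hat u_i=u_i-w_i\xi_i,\qquad\xi_i\in\partial\psi(\hat u_i),\qquad u_{i+1}=u_i-h_i\xi_i.$$
Any initial part of a path can be continued by taking $\hat u_i=\operatorname{prox}_{w_i\psi}u_i$. Paths will describe how gradient descent on a smoothed maximum acts on a branch that has weight $w_i$.

For $D>0$, a *$(k,D)$-launcher* is a convex function $\psi\ge0$, together with a path through step $k$ and a threshold $\eta\ge0$, such that:

- (L1) the last coordinate of $\hat u_i$ is at most $\eta$ for $i\le k$;
- (L2) $u_{k+1}=(\bar u,\eta+D)$, and $\psi(\bar u,v)=0$ for all $v\ge\eta$;
- (L3) $\psi(0)\le T_k$, and $\psi(\hat u_i)\ge\psi(0)-T_i$ for $i\le k$.

We call $D$ the *overshoot*. If $b_k>0$, then

$$\psi(v)=(T_k-v)_+,\qquad\eta=T_k,\qquad\xi_i=-1\tag{8}$$

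is a launcher with overshoot $h_k-1\ge b_k$. The next lemma moves an overshoot to a later step.

**Lemma 7** *Let $j<k$ and $b_k>0$. Every $(j,D)$-launcher extends to a $(k,D')$-launcher with*
$$\frac{\lambda b_k}{B(k-j)+\sum_{j<i<k}b_i+\varepsilon b_k}\,D\le D'\le\frac D\varepsilon.$$
*The extension adds one coordinate and one $D$-Lipschitz term.*

*Proof* Let $o=(0,-\varepsilon)$ and
$$C=\{\zeta\in\mathbb R^2:\|\zeta-o\|\le1,\ 0\le\varepsilon\zeta^{(2)}\le2\zeta^{(1)}\},\qquad\chi(z)=\max_{\zeta\in C}\langle\zeta,z\rangle.$$
The function $\chi$ is nonnegative and $1$-Lipschitz. A point $\zeta\in C$ belongs to $\partial\chi(z)$ exactly when $z$ is normal to $C$ at $\zeta$.

*A planar trajectory.* Working backward, we construct $z_i=(X_i,Y_i)$ and $\zeta_i\in C$ for $j<i\le k$ such that

$$z_{i+1}=z_i-h_i\zeta_i,\qquad\hat z_i:=z_i-w_i\zeta_i\in\mathbb R^2_+,\qquad\zeta_i\in\partial\chi(\hat z_i).\tag{9}$$

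We also maintain $X_i\ge2$ and $0<\kappa_i:=Y_i/X_i\le1/\varepsilon$.

Start with $z_k=(2,2/\varepsilon)$. Put $y=z_k-w_ko$, $n=y/\|y\|$ and $\zeta_k=o+n$. Then $\zeta_k\in C$, and $\hat z_k=(\|y\|-w_k)n$ is normal to $C$ at $\zeta_k$. Moreover,

$$\varepsilon/2\le\zeta_k^{(1)}\le\varepsilon,\qquad\zeta_k^{(2)}\ge\lambda.\tag{10}$$

Given $z_{i+1}$ with $j<i<k$, put $y=z_{i+1}+(h_i-w_i)o$ and $n=y/\|y\|$. We choose $\zeta_i$ as follows, and set $z_i=z_{i+1}+h_i\zeta_i$.

If $n^{(2)}<\varepsilon$, take $\zeta_i=o+n_0$, where $n_0=(\sqrt{1-\varepsilon^2},\varepsilon)$. Here $y=an_0-a'(0,1)$ with $a\ge2$ and $a'\ge0$. Thus $\hat z_i=(a+h_i-w_i)n_0-a'(0,1)$ is normal to $C$ at its corner $\zeta_i$. The second coordinate of $\hat z_i$ is $Y_i=Y_{i+1}>0$, and $\kappa_i\le\kappa_{i+1}$.

If $n^{(2)}\ge\varepsilon$, take $\zeta_i=o+n$. We have
$$\varepsilon\le y^{(2)}/y^{(1)}\le\kappa_{i+1}+\varepsilon/2\le2/\varepsilon,$$
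so $\zeta_i\in C$ and $\kappa_{i+1}\ge\varepsilon/2$. Again $\hat z_i=(\|y\|+h_i-w_i)n$ is normal to $C$ at $\zeta_i$. From $z_i=y+h_in+w_io$ we get
$$\kappa_{i+1}-\kappa_i=\frac{\varepsilon h_i}{X_{i+1}}-\varepsilon w_i\Big(\frac1{X_{i+1}}-\frac1{X_i}\Big)\ge\frac{\varepsilon h_i}{2X_{i+1}},$$
and hence
$$\log\frac{Y_i}{Y_{i+1}}\le\frac{h_i}{\kappa_{i+1}X_{i+1}}\le\frac4{\varepsilon^2}(\kappa_{i+1}-\kappa_i).$$

Thus (9) holds in both cases. Summing over $i$ gives
$$Y_{j+1}\le\bar Y,\qquad X_{j+1}\le2+\sum_{j<i<k}h_i.$$

*Attaching the trajectory.* Let $\psi$ be the given launcher, with last coordinate $v$ and threshold $\eta$. Put $P=2\bar Y/\varepsilon+\varepsilon h_k$ and $\alpha=D/(X_{j+1}+P)\le D$. With a new last coordinate $v'$, define
$$\psi'=\psi+\alpha^2\chi(z),\qquad z=\Big(\frac{v-\eta}\alpha-P,\ Y_{j+1}-\frac{v'}\alpha\Big),\qquad\eta'=\alpha Y_{j+1}.$$

Because $P\ge2Y_{j+1}/\varepsilon$, the new term takes its minimum value $0$ when $v\le\eta$ and $v'=0$. So $\psi'(0)=\psi(0)$, and the old path through step $j$ is a path of $\psi'$. It arrives at $z=z_{j+1}$.

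For $j<i\le k$, the point $\hat z_i$ corresponds to $v\ge\eta$ and $v'\le\eta'$. There $\psi$ takes its minimum value $0$, so (9) continues the path, and (L1) holds. Property (L3) persists because $\psi'\ge0$.

By (10) and $h_k>B$, the first coordinate of $z_{k+1}$ lies in $[-P,0]$. Both terms of $\psi'$ therefore vanish at this value of $v$ for all $v'\ge\eta'$. This gives (L2) with
$$D'=\alpha\big(h_k\zeta_k^{(2)}-2/\varepsilon\big)\in[\alpha\lambda b_k,\ \alpha h_k].$$
The stated bounds follow from $\varepsilon h_k\le X_{j+1}+P\le B(k-j)+\sum_{j<i<k}b_i+\varepsilon b_k$. □

The next lemma shows that some sequence of these extensions is efficient. Its notation is local.

**Lemma 8** *Let $a_1,\dots,a_n$, $D_0,\dots,D_{n-1}$ and $V_1,\dots,V_n$ be positive. Put $b_k=D_kV_k/\lambda$ for $0<k<n$, put $b_n=0$, and let*
$$W_{ij}=\sum_{i<k\le j}a_k+\sum_{i<k<j}b_k+\varepsilon b_j.$$
*If $D_iV_j\le W_{ij}$ for all $0\le i<j\le n$, then $(D_0V_n)^{1/r}\le\sum_ka_k^{1/r}$.*

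*Proof* We use induction on $n$. The case $n=1$ is immediate. Let $n\ge2$, fix the $a_k$, and call a family $(D,V)$ *feasible* if it satisfies the hypothesis. For $0<k<n$, apply the induction hypothesis to the indices $0,\dots,k$, with $a_k$ replaced by $a_k+\varepsilon b_k$, and to the indices $k,\dots,n$. This gives

$$(D_0V_k)^{1/r}\le\sum_{i\le k}a_i^{1/r}+(\varepsilon b_k)^{1/r},\qquad(D_kV_n)^{1/r}\le\sum_{i>k}a_i^{1/r}.\tag{11}$$

Suppose that a feasible family violates the conclusion. Rescale $D$ and $V$ inversely so that $D_0=1$, and let $V^*$ be the resulting value of $V_n$. Let $Z$ be the set of feasible families with $D_0=1$ and $V_n\ge V^*$.

*The set $Z$ is compact in logarithmic coordinates.* On $Z$, the second inequality in (11) gives $D_k<1$, so $\lambda b_k\le V_k$. Since $\varepsilon<\lambda$, the first inequality bounds $b_k$ from above. Deleting the index $k$ leaves a feasible family in which $a_k$ and $a_{k+1}$ are merged into $a_k+b_k+a_{k+1}$. The induction hypothesis then forces
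$$(a_k+b_k+a_{k+1})^{1/r}>a_k^{1/r}+a_{k+1}^{1/r},$$
which bounds $b_k$ away from $0$. Together with $V_j\le W_{0j}$, these facts bound all the variables above and away from $0$.

*An extremal family.* Choose a point of $Z$ that maximizes $V_n$ and, subject to this, maximizes the Euclidean norm of its $2n-1$ logarithmic coordinates. Each constraint function $\log W_{ij}-\log D_i-\log V_j$ is smooth and convex in these coordinates.

Suppose fewer than $2n-1$ constraints are tight. Then some nonzero direction is orthogonal to the gradients of all the tight ones. By convexity, small moves in this direction and its opposite preserve feasibility. One of them increases $V_n$, or keeps $V_n$ and increases the norm, which is impossible. So at least $2n-1$ pairs $(i,j)$ are tight.

*Tight pairs do not cross.* We can write $W_{ij}=W_{0j}-U_i$, where $U_i=\sum_{1\le k\le i}(a_k+b_k)$. Both $W_{0j}$ and $U_i$ increase strictly. For $i<i'<j<j'$,
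$$W_{ij}W_{i'j'}-W_{ij'}W_{i'j}=(U_{i'}-U_i)(W_{0j'}-W_{0j})>0.$$
If $(i,j)$ and $(i',j')$ were both tight, then $W_{ij}W_{i'j'}=(D_iV_{j'})(D_{i'}V_j)\le W_{ij'}W_{i'j}$, a contradiction.

A noncrossing set of at least $2n-1$ sides and diagonals of a convex $(n+1)$-gon is a triangulation. Hence $(0,k)$, $(k,n)$ and $(0,n)$ are all tight for some $k$.

*The contradiction.* Let $x\le y$ be the numbers $W_{0k}/W_{0n}$ and $W_{kn}/W_{0n}$, and let $z=b_k/W_{0n}$. Then $\lambda z=xy$ and $x+y+(1-\varepsilon)z=1$. It follows that $x\le\frac12$, $y\le1$ and $(1+x/\lambda)(1+y)\ge2$. By Lemma 4 and (7),
$$1+(\varepsilon z)^{1/r}\le y^{1/p}+(x/\lambda)^{1/p}+(\varepsilon x/\lambda)^{1/r}\le x^{1/r}+y^{1/r}.$$
Multiplying by $W_{0n}^{1/r}=V_n^{1/r}$ and using (11), we obtain $V_n^{1/r}\le\sum a_i^{1/r}$. This contradicts $V_n\ge V^*$. □

We can now build a function whose values along a path grow at least as fast as the accumulated step size, up to an error $O(m^q)$.

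**Lemma 9** *There is $C_q\ge1$ with the following property. For all $m$, $h$ and $w$ as above, there are a convex function $\psi$ on a Euclidean space with $\psi(0)=0$, and a path of $\psi$, such that*
$$\psi(\hat u_i)\ge T_i-C_qm^q\qquad(1\le i\le m).$$
*The function $\psi$ has a Lipschitz constant bounded in terms of $q$, $m$ and an upper bound for the $h_i$.*

*Proof* Put $C_0=B/\varepsilon$ and $\Gamma=C_0m^r$, so that $1+m(B+1)\le\Gamma$.

*Step 1: doubling an overshoot.* Let $j<k$ and $b_k\ge C_0(k-j)^r$. We claim that a $(j,D)$-launcher extends to a launcher at $k$ with overshoot at least $2D$.

Let $k_0=j$, and let $k_1<\dots<k_n=k$ be the indices in $(j,k]$ with $b_i>0$. Let $W_{il}$ be the denominator in Lemma 7 for the pair $(k_i,k_l)$, and define
$$D_0=1,\qquad V_l=\min_{i<l}W_{il}/D_i,\qquad D_l=\lambda b_{k_l}/V_l.$$
By Lemma 7 there is a launcher at $k_l$ with overshoot at least $DD_l$. Apply Lemma 8 with $a_l=B(k_l-k_{l-1})$, adding $\varepsilon b_k$ to $a_n$. We get
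$$V_n^{1/r}\le B^{1/r}(k-j)+(\varepsilon b_k)^{1/r}\le2(\varepsilon b_k)^{1/r}.$$
Hence $D_n\ge\lambda/(4\varepsilon)\ge2$.

*Step 2: counting steps.* Let $I=\{k:b_k\ge1\}$. For $k\in I$, define recursively
$$A_k=\max\big(\{b_k\}\cup\{2A_j:j\in I,\ j<k,\ b_k\ge C_0(k-j)^r\}\big).$$
By (8) and Step 1, there is a launcher at $k$ with overshoot at least $A_k$. The *level* of $k$ is the integer $\nu_k\ge1$ with $2^{\nu_k-1}\le A_k<2^{\nu_k}$.

If $j<k$ have the same level, then $b_k<C_0(k-j)^r$. So in any set of indices of one level, the $b_k$ other than the first have sum at most $\Gamma$.

Call $k\in I$ a *record* if its level exceeds all earlier levels. Let $k$ be a record of level $\nu$, and let $k'$ be the next record, or $m$ if there is none. For $i\in I$ with $k<i<k'$ we have $A_i<2A_k$, and so $b_i\le\Gamma$. Summing over the levels $1,\dots,\nu$ gives

$$1+\sum_{k<i<k'}h_i\le3\nu\Gamma,\qquad T_{k'}\le2^{\nu+1}+2\nu\Gamma.\tag{12}$$

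*Step 3: one function for each record.* Take a launcher at the record $k$, with last coordinate $v$, threshold $\eta$ and overshoot $D\ge2^{\nu-1}$. Add the term $\alpha(v-\eta)_+$ with $\alpha=D/(6\nu\Gamma)$, and call the result $\psi_k$.

The path through step $k$ is unchanged. For $k<i\le k'$ we continue it with $\xi_i=(0,\alpha)$. This is valid because, by (12), the last coordinate of $\hat u_i$ stays at least $\eta+D/2$. Continue the path in any way afterward. Using (L3) and $\psi_k\ge0$, we obtain
$$\psi_k(\hat u_i)-\psi_k(0)\ge\begin{cases}\dfrac{4^\nu}{48\nu\Gamma}-T_i&\text{if }k<i\le k',\\[2mm] -T_i&\text{otherwise.}\end{cases}$$

*Step 4: the direct sum.* Using separate coordinates $u^{(k)}$ for each record, put
$$\psi(u)=\sum_{k\text{ record}}\nu_k^{-2}\big(\psi_k(\nu_ku^{(k)})-\psi_k(0)\big).$$
The individual paths, divided by $\nu_k$, form a path of $\psi$. Records have distinct levels, so $\sum\nu_k^{-2}\le2$.

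Up to the first record, or for all $i$ if there is none, we have $T_i\le\Gamma$ and hence $\psi(\hat u_i)-T_i\ge-3\Gamma$. For $k<i\le k'$, inequality (12) gives
$$\psi(\hat u_i)-T_i\ge\frac{4^\nu}{48\nu^3\Gamma}-6\cdot2^\nu-6\nu\Gamma\ge\frac{4^\nu}{96\nu^3\Gamma}-870\nu^3\Gamma.$$
The right side is negative only when $\nu=O(\log\Gamma)$. It is therefore at least $-C\,\Gamma\log^3\Gamma$ for an absolute constant $C$. Since $r<q$, the required inequality follows.

Finally, there are at most $m$ records, and each launcher comes from (8) by at most $m$ applications of Lemma 7. The upper bounds in that lemma give the assertion on the Lipschitz constant. □

We will use $\psi$ as a new branch of a maximum. The weights $w_i$ then depend on $\psi$, while $\psi$ was built from the weights. The next lemma resolves this circularity.

**Lemma 10** *Let $\Theta$ be polyhedral on a Hilbert space $H_0$, let $y\in H_0$, and fix step size rules $\gamma_1,\dots,\gamma_m$ as in the definition of an $(N,K)$-method. There is a polyhedral $\phi:\mathbb R^m\to\mathbb R$ with $\phi(0)\le0$ and the following property. Define*
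$$\Phi(x,s,u)=\max\{\Theta(x),\ \phi(u)-s\}\quad\text{on }H_0\times\mathbb R\times\mathbb R^m.$$
*Then the run $z_1=(y,0,0)$, $z_{k+1}=z_k-\gamma_k\nabla\widetilde\Phi(z_k)$ satisfies*
$$\Phi(\operatorname{prox}_\Phi z_k)\ge-C_qm^q\qquad(1\le k\le m).$$

*Proof* Let $\bar\gamma$ bound the $m$ rules, and put $\mathcal P=[0,\bar\gamma]^m\times[0,1]^m$. Let $\mathcal K$ be the compact convex set of pairs $(G,c)$, where $G$ is a positive semidefinite $m\times m$ matrix with $\operatorname{tr}G\le Q$, and $c\in[-Q,0]^m$. The number $Q$ is chosen below. For $(h,w)\in\mathcal P$, put
$$\Lambda_{ik}=c_i-w_kG_{ik}-\sum_{j<k}h_jG_{ij},$$
and let $\mathcal H(h,w)\subset\mathcal K$ be defined by

$$\Lambda_{kk}\ge\Lambda_{ik},\qquad\Lambda_{kk}\ge T_k-C_qm^q\qquad(1\le i,k\le m).\tag{13}$$

The map $\mathcal H$ has convex values and closed graph. Its values are also nonempty. Indeed, take $\psi$ and its path from Lemma 9, and set
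$$G_{ij}=\langle\xi_i,\xi_j\rangle,\qquad c_i=\psi(\hat u_i)-\langle\xi_i,\hat u_i\rangle\le\psi(0)=0.$$
Then $\Lambda_{ik}=c_i+\langle\xi_i,\hat u_k\rangle\le\psi(\hat u_k)=\Lambda_{kk}$, so (13) holds. The Lipschitz bound in Lemma 9 lets us choose one $Q$ for all of $\mathcal P$.

Conversely, given $(G,c)\in\mathcal K$, let $\xi_i$ be the columns of $G^{1/2}$ and put $\phi=\max_i(c_i+\langle\xi_i,\cdot\rangle)$. Perform the run on the resulting $\widetilde\Phi$. Let $-w_k$ be the $s$-component of $\nabla\widetilde\Phi(z_k)$, and let $h_k=\gamma_kw_k$. By Lemma 2(ii), this defines a continuous map $\mathcal W:\mathcal K\to\mathcal P$.

By Lemma 3, the map $(h,w,G,c)\mapsto\{\mathcal W(G,c)\}\times\mathcal H(h,w)$ has a fixed point. At this point, (13) says that the vectors $\xi_k$ generate a path $(u_k,\hat u_k)$ of $\phi$ with $\phi(\hat u_k)\ge T_k-C_qm^q$.

We show by induction that the $u$-component of $z_k$ is $u_k$. By Lemma 2(ii), $w_k$ is the total weight of the active pieces of $\phi(u)-s$. Hence the $u$-component of $\operatorname{prox}_\Phi z_k$ is $\operatorname{prox}_{w_k\phi}u_k=\hat u_k$. That of $z_{k+1}$ is then $u_k-\gamma_kw_k\xi_k=u_{k+1}$.

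The $s$-component of $\operatorname{prox}_\Phi z_k$ is $w_k+\sum_{j<k}h_j\le T_k$. Therefore $\Phi(\operatorname{prox}_\Phi z_k)\ge\phi(\hat u_k)-T_k\ge-C_qm^q$. □

*Proof of Theorem 6* Put $m=\lceil N/K\rceil$, $M=2K$ and $\Delta=C_qm^q$. Cut each run into blocks of $m$ evaluations, the last of which may be shorter. There are at most $N/m+K\le M$ blocks, numbered $j=0,1,\dots$

Translations and rescalings of the variable and of $f$ preserve the class of methods. We may therefore assume that
$$x_0=0,\qquad L=1,\qquad R=2(M+1)^{3/2}\Delta.$$

Start with the constant function $\Phi_0=-2(M+1)\Delta$. When block $j$ begins, its first point and its step size rules are known. Choose a subspace $E_j$ of dimension $m+1$ that is orthogonal to that point, to all earlier evaluation points and to $E_0,\dots,E_{j-1}$. Give it orthonormal coordinates $(s_j,u^{(j)})\in\mathbb R\times\mathbb R^m$.

Apply Lemma 10 with $H_0=E_j^\perp$, shifting function values by $j\Delta$. It provides
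$$\Phi_{j+1}=\max\{\Phi_j,\ -j\Delta-s_j+\phi_j(u^{(j)})\},\qquad\phi_j(0)\le0.$$
We answer the queries of block $j$ according to $\widetilde\Phi_{j+1}$. Each such query $z$ satisfies

$$\Phi_{j+1}(\operatorname{prox}_{\Phi_{j+1}}z)\ge-(j+1)\Delta.\tag{14}$$

When the method returns its output $\bar x$, choose a unit vector $e$ orthogonal to $\bar x$, to all queries and to all the $E_j$. Let $\Phi$ be the maximum of the last function constructed and $-M\Delta-\langle e,\cdot\rangle$. Set $f=\widetilde\Phi$.

The proximal point in (14) lies in $z+E_0+\dots+E_j$. It is thus orthogonal to $e$ and to all later subspaces, so every later branch has value at most $-(j+1)\Delta$ there. By Lemma 2(iii), all our answers agree with $f$. Hence the method applied to $f$ does return $\bar x$.

Consider the point whose coordinates $s_j$ and whose $e$-coordinate all equal $2(M+1)\Delta$, and whose other coordinates vanish. It has norm at most $R$, and $\Phi$ takes its minimum value $-2(M+1)\Delta$ there. On the other hand, the last branch gives $f(\bar x)\ge-M\Delta-\frac12$. Since $\Delta\geq1$,

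$$f(\bar x)-\min f\ge(M+1)\Delta=\frac{LR^2}{4(M+1)^2\Delta}.\tag{15}$$

The theorem follows from $M+1\le3K$ and $m\le2N/K$. □

### 3.3 Linesearches and total inertia

A linesearch is a discontinuous rule, so Theorem 6 does not cover it. When its trial steps are bounded, a simpler argument applies. That argument also lets us charge small inertial steps only for their size.

A *capped $(N,K,\sigma)$-method* is a deterministic procedure that keeps a finite list of points, beginning with $x_0$, and knows $(f,\nabla f)$ at each of them. It may append:

- (a) $J_\gamma(x)$, for a listed $x$ and any $\gamma\in[0,\sigma]$;
- (b) a convex combination of listed points;
- (c) $x+\beta(x-x')$, for listed $x,x'$ and $\beta\ge0$, at cost $\min\{\beta,1\}$;
- (d) an arbitrary point, at cost $1$.

It uses operation (a) at most $N$ times, counting rejected trials, and its total cost is at most $K$. All its choices, including its output, may depend on the collected information in any way.

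**Theorem 11** *Let $H$ be infinite-dimensional, let $L,R,\sigma>0$, and let $1\le K\le N$ be integers. For every capped $(N,K,\sigma)$-method there is a convex $f$ with $L$-Lipschitz gradient and $d(x_0,S_*)\le R$ for which, with $g=0$,*
$$f(\mathrm{output})-\min f\ge\frac{LR^2}{64(K^2+8\sigma LNK)}.$$
*If $\sigma\ge1/L$, some capped $(N,K,\sigma)$-method has error at most $4LR^2/(NK)$ on every problem (1) with these $L$ and $R$.*

*Proof* For the second assertion, use Algorithm 2 with $\lfloor N/K\rfloor$ steps of size $1/L$ in each run, and apply (3).

For the first, put $m=\lceil N/K\rceil$, $M=2K+1$ and $\Delta=1+8\sigma LN/K$, and normalize as in the proof of Theorem 6. End a block when it has used operation (a) $m$ times or has accumulated cost at least $1$. The point produced by the operation that ends a block is treated as the first point of the next one. There are at most $M$ blocks.

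Repeat the construction in the proof of Theorem 6 with $\phi_j=0$. When block $j$ begins, $s_j=0$ at every listed point. Within the block, operation (a) increases the maximum of $|s_j|$ over the list by at most $\sigma$. Operation (b) does not increase it. Operation (c) multiplies it by at most $1+2\beta$, and these $\beta$ have sum less than $1$.

Hence $|s_j|\le\exp(2)(m-1)\sigma$ at every query of the block, and $s_j\le\Delta$ at the corresponding proximal points. So (14) holds, and (15) gives the result. □

## 4 Applications to inertial and extrapolation algorithms

In this section $H$ is infinite-dimensional.

### 4.1 Algorithms with summable inertia

**Corollary 12** *Run Algorithm 1 with $x_0=x_1$ and given sequences $\{\alpha_n\}$ and $\{\beta_n\}$. Put*
$$K_n=\max\Big\{1,\Big\lceil\sum_{i\le n}\min\{\beta_i,1\}\Big\rceil\Big\}.$$
*For all $n\geq1$ and $L,R>0$, there is a problem with $g=0$, $L$-Lipschitz gradient and $d(x_0,S_*)\le R$ such that*
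$$f(x_{n+1})-\min f\ge\frac{cLR^2}{nK_n},$$
*where $c>0$ depends only on $\sigma L$, $\theta$ and $\delta$.*

*Proof* Linesearch 1 accepts every $\gamma\le\delta/L$. It therefore makes at most $n_0$ trials, where $n_0$ depends only on $\sigma L$, $\theta$ and $\delta$. The first $n$ iterations form a capped $(2n_0n,K_n,\sigma)$-method with $K_n\le n$, and Theorem 11 applies. □

If $\sum\beta_n<+\infty$, then $K_n$ is bounded. The worst-case error of Algorithm 1 is then at least of order $1/n$, which the forward–backward algorithm attains without inertia. The hard functions satisfy assumptions A1 and A2 of [1].

### 4.2 The frequency of extrapolation

**Corollary 13** *The following hold for $(N,K)$-methods.*

(i) *If $K=\lceil N^\kappa\rceil$ with $\kappa\in[0,1]$, then $\mathcal E(N,K)=LR^2N^{-p-(2-p)\kappa+o(1)}$ as $N\to\infty$.*

(ii) *If $\mathcal E(N,K)\le CLR^2/N^2$ and $K\le N$, then $K\ge(c_{3/2}/C)^2N$.*

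*Proof* For (i), let $q\downarrow p$ in (2). For (ii), take $q=3/2$. □

Table 1 compares the two classes of methods.

**Table 1** Optimal exponent $a$ in the error $N^{-a}$

| Class of methods | $K=1$ | $K\approx N^{1/2}$ | $K\approx N^\kappa$ | $K=N$ |
|---|---|---|---|---|
| Capped, with $\sigma L\ge1$ fixed | $1$ | $1.5$ | $1+\kappa$ | $2$ |
| $(N,K)$-methods | $1.271\ldots$ | $1.635\ldots$ | $p+(2-p)\kappa$ | $2$ |

Restarted Anderson extrapolation and restarted regularized nonlinear acceleration [17, 18] take $m$ gradient steps and then combine the iterates. With steps of size $1/L$, Theorem 11 shows that their worst-case error after $N\ge m$ steps is at least of order $mLR^2/N^2$. With any predetermined nonnegative steps, Theorem 6 gives the order $m^{2-q}LR^2/N^2$ for every $q>p$.

Both bounds hold however the combination is computed. Algorithm 2 attains the first up to a constant, and the second up to a constant and the factor $m^{q-p}$, using only a two-point extrapolation.

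## 5 Conclusions

For convex problems with Lipschitz gradient in infinite dimension, we determined how the complexity exponent of two classes of deterministic forward–backward methods depends on the available inertia. With step sizes that are fixed at the start of each run or follow bounded continuous rules, $K$ extrapolations in $N$ steps give the error $LR^2/(N^pK^{2-p})$, and this exponent cannot be improved. With a linesearch capped at a constant multiple of $1/L$, total inertia $K$ gives the optimal order $LR^2/(NK)$. Algorithm 2 attains both rates and converges weakly.

The two sides of (2) differ by a factor of order $(N/K)^{q-p}$, which we have not removed. Our lower bounds do not cover randomized methods or uncapped discontinuous step size rules; adaptive and random step sizes are known to be able to beat the silver exponent [15, 16]. The hard functions depend on the method and on $N$, so faster convergence on a fixed problem, or on a special class such as the LASSO, is not excluded.
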